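\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathrm{e}}
\newcommand{\I}{\mathrm{i}}
\newcommand{\D}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\MM}{\mathcal{M}_{m,\kappa}}
\newcommand{\SM}{\mathcal{S}_{m,\kappa}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\tridiag}{tridiag}

\title{Optimal node counts for computing the logarithm of an M-matrix to entrywise relative accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

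\begin{abstract}
Okayama and Setogawa bounded the error of the double-exponential (DE) formula for the logarithm of a Hermitian positive definite matrix independently of its order $m$. Their bound is normwise, whereas their stopping test is entrywise. We determine the cost of entrywise relative accuracy $\eps$, in exact arithmetic, for M-matrices with eigenvalues in $\Re z\ge1$ and diagonal entries at most $\kappa$. Put $\ell=\log(1/\eps)$ and $W=\log(\kappa(1+m/\ell))$. For $m,\kappa\ge2$ and $\eps\le10^{-4}$, the least number of quadrature nodes has exact order $\ell W$. It is asymptotic to $\frac{m}{m+2}\ell W/\pi^2$ as $\ell,W\to\infty$. For symmetric M-matrices with spectrum in $[1,\kappa]$, an explicit function of $m/\ell$ replaces $\frac{m}{m+2}$. The lower bounds hold for the degree of any rational approximation. Growth with $\log m$ is already forced by the matrix $\tridiag(-1,3,-1)$, whose condition number is less than $5$. We also give an entrywise error bound for the DE formula on M-matrices.
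\end{abstract}

\section{Introduction}

This paper concerns the accuracy of the individual entries of a computed matrix logarithm. If the $m\times m$ matrix $A$ has no eigenvalue on $(-\infty,0]$, its principal logarithm is
\begin{equation}\label{eq:integral}
\log(A)=\int_0^\infty\left\{\frac{1}{1+s}I-(A+sI)^{-1}\right\}\D s,
\end{equation}
by a change of variable in \cite[Theorem~11.1]{Higham}. A quadrature rule with $M$ nodes replaces $\log(A)$ by $r(A)$, where
\begin{equation}\label{eq:rule}
r(\lambda)=\sum_{k=1}^{M}w_k\left(\frac1{1+s_k}-\frac1{\lambda+s_k}\right).
\end{equation}
Each node costs one shifted linear solve.

The normwise error of such rules is well understood for Hermitian positive definite matrices. Tatsuoka et al.~\cite{Tatsuoka} applied the double-exponential (DE) formula. Okayama and Setogawa~\cite{OS} gave a version whose nodes need no information on $A$, together with a computable error bound. For a spectrum known to lie in $[1,\kappa]$, the optimal rate of rational approximation goes back to Gonchar~\cite{Gonchar}. The bound of Beckermann et al.~\cite[Corollary~2.4]{BBL} shows that
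\begin{equation}\label{eq:normwise}
(1+o(1))\frac{\log(1/\eps)\log(16\kappa)}{2\pi^2}
\end{equation}
nodes give a normwise relative error $\eps$ as $\eps\to0$. None of these bounds involves $m$.

A normwise bound says little about small entries. For a well-conditioned banded matrix, the entries of $\log(A)$ decay exponentially away from the diagonal~\cite{BenziGolub}, so most of them are small. The adaptive algorithm of~\cite{OS} stops by an entrywise test, in which an absolute tolerance exempts such entries. This raises two questions. Can the error bound be strengthened to a relative bound for every entry? If so, can it remain independent of $m$?

For general positive definite matrices, cancellation rules out such a bound (Remark~\ref{rem:cancel}). The usual setting for entrywise accuracy is that of M-matrices. Entrywise accurate algorithms are known there for linear systems~\cite{AXY}, the exponential $\E^{-A}$~\cite{XueYe,SGX}, and the square root~\cite{BIMM}; see also~\cite{INP}. We are not aware of earlier work on the number of nodes needed for the logarithm in this sense.

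For M-matrices, we answer the first question affirmatively and the second negatively. Put
\begin{equation}\label{eq:lW}
\ell=\log\frac1\eps,\qquad W=\log\kappa+\log\left(1+\frac m\ell\right).
\end{equation}
Consider the M-matrices of order $m\ge2$ with eigenvalues in $\Re z\ge1$ and diagonal entries at most $\kappa$, where $\kappa\ge2$. As $\ell,W\to\infty$, the least number of nodes that gives every entry a relative error of at most $\eps$ is asymptotic to
\[
\frac{m}{m+2}\cdot\frac{\ell W}{\pi^2}.
\]
For symmetric M-matrices with spectrum in $[1,\kappa]$, the first factor becomes a function of $m/\ell$ that increases from $1/2$ to $1$ (Theorem~\ref{thm:main}). Thus, when $m/\ell\to\infty$, entrywise accuracy changes \eqref{eq:normwise} in two ways: the constant doubles, and $\kappa$ is replaced by $\kappa m/\ell$. Rules with positive nodes and weights attain these counts, and complex or multiple poles cannot lower them. The dependence on $m$ persists even if the rule is designed for one given irreducible symmetric tridiagonal M-matrix (Theorems~\ref{thm:toeplitz} and~\ref{thm:tridiagonal}).

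Several ingredients come from earlier work. The link between functions of symmetric M-matrices and signs of divided differences is due to Micchelli and Willoughby~\cite{MW}. Our upper bounds follow a plan used by Beylkin and Monz\'on~\cite{BM} for exponential sums: analyze the trapezoidal rule by Poisson summation, then compress its tail. The constant $1/\pi^2$ is familiar from upper bounds for exponential sums approximating $1/x$~\cite{BH} and for the numerical rank of the Hilbert matrix~\cite{BT}. Our lower bounds rest on Kronecker's principle that a rational function of degree $M$ generates a bilinear form of rank at most $M$. The task is to find test functions for which this principle gives the sharp constant for every $m$.

Section~\ref{sec:OS} recalls the method of~\cite{OS}. Section~\ref{sec:upper} states the main theorem, constructs the rules, and treats the DE formula. Section~\ref{sec:lower} proves the lower bounds and completes the proof of the main theorem. Section~\ref{sec:examples} deals with individual matrices, and Section~\ref{sec:conclusion} concludes. An estimate for the gamma function is proved in the appendix.

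\section{The algorithm of Okayama and Setogawa}\label{sec:OS}

\subsection{The approximation and its normwise error}

For a positive integer $n$, let $h=1/n$ and $N=\lceil n\arsinh(\pi n)\rceil$. The approximation $S_n$ of~\cite{OS} is the rule \eqref{eq:rule} with
\begin{equation}\label{eq:DE}
s_k=\E^{-\pi\sinh(kh)},\qquad w_k=h\pi\cosh(kh)\,s_k\qquad(|k|\le N).
\end{equation}
Let $A\ne I$ be Hermitian positive definite, and define $d_*\in(0,\pi/2)$ by $\|\log(A)\|_2=\pi\cos^2d_*/\sin d_*$. It is shown in \cite[Section~3.4]{OS} that, for each $\eta\in(0,1)$,
\begin{equation}\label{eq:OSbound}
\|S_n-\log(A)\|_2\le\frac{C\,\|\log(A)\|_2}{\E^{2\pi\eta d_*n}-1},
\end{equation}
where $C$ depends only on $\eta$ and $d_*$. The proof uses the following estimate, which we also need.

\begin{theorem}[classical; see Stenger~\cite{Stenger}]\label{thm:strip}
Let $f$ be analytic on the closed strip $|\Im x|\le d$, and let it decay at least exponentially as $\Re x\to\pm\infty$, uniformly in the strip. Then, for $h>0$,
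\[
\left|\int_{-\infty}^\infty f(x)\D x-h\sum_{k\in\mathbb Z}f(kh)\right|
\le\frac{1}{\E^{2\pi d/h}-1}\int_{-\infty}^\infty\bigl\{|f(x+\I d)|+|f(x-\I d)|\bigr\}\D x.
\]
\end{theorem}

\subsection{The entrywise stopping test}

Algorithm~2 of~\cite{OS} doubles $n$ until
$|(S_{2n}-S_n)_{ij}|\le\eps_{\mathrm{abs}}+\eps_{\mathrm{rel}}|(S_{2n})_{ij}|$ for all $i,j$.
With $\eps_{\mathrm{abs}}=0$, the accuracy that this test aims at is
\begin{equation}\label{eq:goal}
|(r(A)-\log(A))_{ij}|\le\eps\,|\log(A)_{ij}|.
\end{equation}

\begin{remark}\label{rem:cancel}
For $\eps<1$ and $\kappa>1$, no rational function satisfies \eqref{eq:goal} for all entries of all real symmetric $3\times3$ matrices with spectrum in $[1,\kappa]$. Indeed, take $A=\exp(uI+tP)$ with $P=\tridiag(1,0,1)$, $0<u<\log\kappa$, and small $t$. Then $\log(A)_{13}=0$, whereas
$r(A)_{13}=\frac12t^2(r\circ\exp)''(u)+O(t^3)$.
Hence $r\circ\exp$ would be affine, so the rational function $r$ would be constant. Then \eqref{eq:goal} fails for the $(1,2)$ entry.
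\end{remark}

\section{Quadrature rules with entrywise relative accuracy}\label{sec:upper}

\subsection{Setting and main theorem}

Unless stated otherwise, $m\ge2$, $\kappa\ge2$, and $0<\eps\le10^{-4}$. The quantities $\ell$ and $W$ are given by \eqref{eq:lW}; in particular, $\ell>9.2$.

\begin{definition}
Let $\MM$ be the set of real $m\times m$ matrices whose off-diagonal entries are nonpositive, whose diagonal entries are at most $\kappa$, and whose eigenvalues have real part at least $1$. Let $\SM$ consist of its symmetric members with spectrum in $[1,\kappa]$.

A rational function $r$ with complex coefficients is \emph{$\eps$-accurate} on a set $\mathcal C$ of matrices if, for each $A\in\mathcal C$, it is finite on the spectrum of $A$ and \eqref{eq:goal} holds for all $i,j$. It is \emph{$\eps$-accurate off the diagonal} if \eqref{eq:goal} is required only for $i\ne j$. We write $M(\mathcal C,\eps)$ for the least degree of an $\eps$-accurate function. Here the degree is the larger of the degrees of the numerator and the denominator.
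\end{definition}

Every nonsingular M-matrix belongs to some $\MM$ after multiplication by a positive scalar. This scaling changes only the diagonal of its logarithm.

For $\beta\in[0,\infty]$ and $\omega\ge0$, define
\begin{equation}\label{eq:HJ}
H_\beta(\omega)=\int_0^\omega\arctan\frac\xi\beta\D\xi,
\qquad J_\beta(\omega)=\frac{\pi\omega}2+H_\beta(\omega),
\end{equation}
with $H_0(\omega)=\pi\omega/2$ and $H_\infty=0$. Both functions are jointly continuous, convex in $\omega$, and decreasing in $\beta$. They are homogeneous of degree one in $(\beta,\omega)$. Define $\Phi(\beta)$ by
\[
J_\beta\bigl(2\Phi(\beta)/\pi\bigr)=1.
\]
Then $\Phi$ increases continuously from $\Phi(0)=1/2$ to $\Phi(\infty)=1$. For example, $\Phi(1)\approx0.86$.

\begin{theorem}\label{thm:main}
For $m\ge2$, $\kappa\ge2$, and $0<\eps\le10^{-4}$,
\begin{equation}\label{eq:order}
\frac{\ell W}{160}\le M(\SM,\eps)\le M(\MM,\eps)\le8\ell W.
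\end{equation}
If $\ell\to\infty$ and $W\to\infty$, with $m$ varying arbitrarily, then
\begin{equation}\label{eq:sharp}
M(\MM,\eps)\sim\frac m{m+2}\cdot\frac{\ell W}{\pi^2},
\qquad
M(\SM,\eps)\sim\Phi\left(\frac m\ell\right)\frac{\ell W}{\pi^2}.
\end{equation}
The upper bounds are attained by rules \eqref{eq:rule} with positive nodes and weights. The lower bounds remain valid if accuracy is required only off the diagonal.
\end{theorem}

The proof is completed in Section~\ref{sec:proofmain}. We first show that entrywise accuracy controls $m-1$ derivatives of the scalar error, and that the diagonal needs no separate treatment. Throughout, $E=r-\log$.

\begin{lemma}\label{lem:derivatives}
Let $\mathcal C$ be $\SM$ or $\MM$, and let $r$ be $\eps$-accurate off the diagonal on $\mathcal C$. Then
\begin{equation}\label{eq:derivatives}
|E^{(k)}(\mu)|\le\eps\,|\log^{(k)}(\mu)|\qquad(1\le k\le m-1,\ 1\le\mu\le\kappa).
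\end{equation}
If also $r(1)=0$, then $r$ is $\eps$-accurate on $\mathcal C$.
\end{lemma}

\begin{proof}
Let $P=\tridiag(1,0,1)$ have order $m$. For $1<\mu<\kappa$ and small $t>0$, we have $\mu I-tP\in\SM$. If $f$ is analytic at $\mu$, then
\[
f(\mu I-tP)_{1,k+1}=(-t)^kf^{(k)}(\mu)/k!+O(t^{k+1}).
\]
Letting $t\to0$ in \eqref{eq:goal} gives \eqref{eq:derivatives}; the endpoints follow by continuity.

If $r(1)=0$, integration gives $|E(\mu)|\le\eps\log\mu$ on $[1,\kappa]$. Given $A\in\mathcal C$ and an index $i$, permute $A$ to block triangular form with irreducible diagonal blocks, and let $A'$ be the block containing $i$. The corresponding block of $f(A)$ is $f(A')$. By the Perron--Frobenius theorem, $A'x=\tau x$ for a positive vector $x$ and some $\tau\in[1,\kappa]$. Hence
\[
f(A)_{ii}=f(\tau)-\sum_{j\ne i}f(A)_{ij}\,x_j/x_i,
\]
where $j$ runs over that block. For $f=\log$, both $\log\tau$ and all $-\log(A)_{ij}$ are nonnegative, by \eqref{eq:integral} and the nonnegativity of $(A+sI)^{-1}$. Termwise comparison with $f=E$ gives $|E(A)_{ii}|\le\eps\log(A)_{ii}$.
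\end{proof}

\subsection{Entries of the resolvent}

Fix $i\ne j$, and put
\[
\phi(z)=\bigl((A+zI)^{-1}\bigr)_{ij},\qquad Q=\int_0^\infty\phi(s)\D s=-\log(A)_{ij}.
\]
The rule \eqref{eq:rule} gives $-r(A)_{ij}=\sum_kw_k\phi(s_k)$. We must therefore integrate $\phi$ with a small relative error. The next lemma contains the properties of $\phi$ that we use; its proof is given in Section~\ref{sec:prooflemma}. A \emph{mixture} of functions means an integral of them against a nonnegative measure.

\begin{lemma}\label{lem:resolvent}
Let $A$ be a real $m\times m$ matrix with nonpositive off-diagonal entries, diagonal entries at most $b$, and eigenvalues in $\Re z\ge a>0$.
\begin{enumerate}
\item[(a)] On $\Re z>-a$, $\phi$ is a mixture of the functions $\E^{-tz}$, $t>0$. Thus $\phi$ is nonnegative and nonincreasing on $(-a,\infty)$, $|\phi(z)|\le\phi(\Re z)$, and $s\phi(s)\le Q$ for $s\ge0$.
\item[(b)] We have $|\phi(z)|\le\phi(|z|-2b)$ for $|z|\ge2b$, and $s^2\phi(s)\le bQ$ for $s\ge0$.
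\item[(c)] The function $(a+s)^m\phi(s)$ is nondecreasing on $(-a,\infty)$.
\item[(d)] If $0<\theta<\pi/2+\pi/m$, then $|\phi(z)|\le C_{m,\theta}\,\phi(|z|)$ for $|\arg z|\le\theta$, where $C_{m,\theta}$ depends only on $m$ and $\theta$.
\item[(e)] If $A$ is symmetric, then on $s\ge0$, $\phi$ is a mixture of the functions $(\mu+s)^{-k}$ with $\mu>0$ and $2\le k\le m$.
\end{enumerate}
\end{lemma}

\subsection{Estimate of the discretization error}

Apply the trapezoidal rule with mesh size $h=2\pi/\omega$ in the variable $\log s$:
\[
Q_h=h\sum_{k\in\mathbb Z}\E^{kh}\phi(\E^{kh}).
\]

\begin{lemma}\label{lem:disc}
We have $|Q_h-Q|\le\delta Q$, where one may take
\begin{align}
\delta&=2/(\E^{H_1(\omega)}-1)&&\text{if }A\in\MM,\label{eq:d1}\\
\delta&=2/(\E^{H_1(\omega)+H_m(\omega)}-1)&&\text{if }A\in\SM,\label{eq:d2}\\
\delta&=2C_{m,\theta}/(\E^{\theta\omega}-1)&&\text{if }A\in\MM\text{ and }0<\theta<\pi/2+\pi/m.\label{eq:d3}
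\end{align}
\end{lemma}

\begin{proof}
A bound on the relative error is preserved under mixtures. For \eqref{eq:d1} and \eqref{eq:d2}, it therefore suffices to treat $\varphi(s)=\E^{-ts}$ and $\varphi(s)=(\mu+s)^{-k}$ with $2\le k\le m$, respectively. By Poisson summation, the relative error is at most $2\sum_{\nu\ge1}|F(\nu\omega)|/F(0)$, where $F(\xi)=\int_0^\infty s^{\I\xi}\varphi(s)\D s$. In the two cases, $|F(\xi)|/F(0)$ equals
\[
|\Gamma(1+\I\xi)|\qquad\text{and}\qquad
|\Gamma(1+\I\xi)|\,\frac{|\Gamma(k-1+\I\xi)|}{\Gamma(k-1)}.
\]
By Lemma~\ref{lem:gamma}, these are at most $\E^{-H_1(\xi)}$ and $\E^{-H_1(\xi)-H_m(\xi)}$. Convexity gives $H_\beta(\nu\omega)\ge\nu H_\beta(\omega)$, so it remains to sum a geometric series.

For \eqref{eq:d3}, apply Theorem~\ref{thm:strip} to $f(x)=\E^x\phi(\E^x)$ with $d=\theta$, and use Lemma~\ref{lem:resolvent}(d).
\end{proof}

We shall use these bounds together with
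\begin{equation}\label{eq:H1}
H_1(\omega)=\frac{\pi\omega}2-\omega\arctan\frac1\omega-\frac12\log(1+\omega^2)
\ge\frac{\pi\omega}2-1-\log(1+\omega).
\end{equation}

\subsection{Compression of the tails}

We now replace the two tails of $Q_h$ by Gauss rules with $O(\ell)$ nodes.

\begin{proposition}\label{prop:upper}
Let $\mathcal C$ be $\SM$ or $\MM$. Suppose that $\omega\ge2\pi$ and that $|Q_h-Q|\le\eps Q/2$ for all $A\in\mathcal C$ and $i\ne j$. Then there is a rule \eqref{eq:rule} with positive nodes and weights that is $\eps$-accurate on $\mathcal C$ and has
\[
M\le\frac\omega{2\pi}(W+5)+4\ell+3.
\]
\end{proposition}

\begin{proof}
Put $\rho_1=\ell/(2(\ell+m))<1/2$ and $\rho_2=1/(4\kappa)$. Let $\phi_1=\phi$ and $\phi_2(z)=z^{-2}\phi(1/z)$. Since $i\ne j$, the function $\phi_2$ is analytic at $0$. We use Lemma~\ref{lem:resolvent} with $a=1$ and $b=\kappa$. For $|z|\le\rho_1$, parts (a) and (c) give
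\[
|\phi_1(z)|\le\phi(-\rho_1)\le\left(\frac{1+\rho_1}{1-\rho_1}\right)^m\phi(\rho_1)
\le\E^{4m\rho_1}\frac Q{\rho_1}\le\E^{2\ell}\frac Q{\rho_1}.
\]
For $|z|\le\rho_2$, parts (a) and (b) and the maximum principle give
\[
|\phi_2(z)|\le\rho_2^{-2}\phi(2\kappa)\le\frac{2Q}{\rho_2}\le\E^{2\ell}\frac Q{\rho_2}.
\]

Let $\sigma$ be the measure with mass $h\E^{kh}$ at $\E^{kh}$ for each $k\in\mathbb Z$. Replacing $k$ by $-k$ in the upper tail, we obtain
\[
Q_h=\int_{(0,\rho_1/3]}\phi_1\D\sigma+\int_{(\rho_1/3,\,3/\rho_2)}\phi\D\sigma+\int_{(0,\rho_2/3]}\phi_2\D\sigma.
\]
For $\nu=1,2$, replace the restriction of $\sigma$ to $(0,\rho_\nu/3]$ by its $K$-point Gauss rule, where $K=\lceil2\ell\rceil$. This rule has positive weights and nodes in $(0,\rho_\nu/3)$, and it is exact for polynomials of degree less than $2K$.

Since $h\le1$, the restricted measure and its Gauss rule both have mass at most $2\rho_\nu/3$. By Cauchy's estimates, $\phi_\nu$ differs on $[0,\rho_\nu/3]$ from its Taylor polynomial of degree $2K-1$ by at most $\frac32\,9^{-K}\E^{2\ell}Q/\rho_\nu$. Hence each replacement changes $Q_h$ by at most
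\[
2\cdot9^{-K}\E^{2\ell}Q\le2\eps^2Q.
\]
The total error is at most $(\eps/2+4\eps^2)Q\le\eps Q$.

The result is a rule for $\phi$ with positive nodes and weights that do not depend on $A$, $i$, or $j$. The ratio of the endpoints of the middle interval is $72\E^W$, so the number of nodes is at most $2K+1+(W+\log72)/h$. Finally, $r(1)=0$, so Lemma~\ref{lem:derivatives} covers the diagonal.
\end{proof}

\subsection{An entrywise error bound for the DE formula}

The same lemma gives an entrywise counterpart of \eqref{eq:OSbound} for the unmodified rule \eqref{eq:DE}. The matrix need not be diagonalizable.

\begin{theorem}\label{thm:DE}
Let $A$, $a$, and $b$ be as in Lemma~\ref{lem:resolvent}. Fix $\theta\in[\pi/3,\pi/2)$, and put
\[
L=\max\{\log(2m/a),\log(4b)\},\qquad d=\arctan\frac\theta{\sqrt{\pi^2+L^2}}.
\]
Then, for all $n\ge1$ and $i\ne j$,
\[
|(S_n-\log(A))_{ij}|\le
\left\{\frac6{\cos d\,\cos\theta\,(\E^{2\pi dn}-1)}+\E^{L-\pi^2n}\right\}|\log(A)_{ij}|.
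\]
\end{theorem}

\begin{proof}
Let $z(x)=\E^{-\pi\sinh x}$ and $f(x)=\pi\cosh(x)z(x)\phi(z(x))$. The integral of $f$ over $\mathbb R$ is $Q$, and $-(S_n)_{ij}=h\sum_{|k|\le N}f(kh)$ with $h=1/n$. We claim that, for $z=z(x+\I y)$ with $x\in\mathbb R$ and $|y|\le d$,
\begin{equation}\label{eq:claim}
|\phi(z)|\le3\phi(|z|\cos\theta).
\end{equation}
If $|z|\ge\E^L$, Lemma~\ref{lem:resolvent}(b) gives $|\phi(z)|\le\phi(|z|/2)$. If $|z|\le\E^{-L}$, parts (a) and (c) give
\[
|\phi(z)|\le\phi(-|z|)\le\left(\frac{2m+1}{2m-1}\right)^m\phi(|z|)\le3\phi(|z|).
\]
Otherwise $\pi|\sinh x|\cos y\le L$, so that
\[
|\arg z|\le\pi\cosh x\,|\sin y|\le\sqrt{\pi^2+L^2}\,\tan d=\theta,
\]
and part (a) applies. Since $\phi$ is nonincreasing, \eqref{eq:claim} holds in all three cases.

The substitution $s=|z|\cos\theta$ now gives $\int_{\mathbb R}|f(x\pm\I d)|\D x\le3Q/(\cos d\cos\theta)$. Theorem~\ref{thm:strip} yields the first term of the bound.

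By part (c), $\phi(s)\ge\phi(0)(1+s/a)^{-m}$ for $s\ge0$, and hence $\phi(0)\le mQ/a$. Let $v(x)=\pi\cosh(x)\E^{-\pi\sinh x}$. For $x\ge0$ we obtain $f(x)\le(m/a)Qv(x)$ and, by part (b), $f(-x)\le bQv(x)$. As $v$ is decreasing, the terms with $|k|>N$ contribute at most
\[
(m/a+b)\,Q\int_{Nh}^\infty v(x)\D x\le\E^{L-\pi^2n}Q.\qedhere
\]
\end{proof}

\begin{remark}
For large $L$, the width $d$ can be taken close to $\pi/(2L)$, whereas $d_*\approx\pi/\|\log(A)\|_2$ in \eqref{eq:OSbound} for large $\|\log(A)\|_2$. Thus the factor $2$ and the term $\log m$ appear here as well. On $\MM$ we have $L\le\log(4m\kappa)$. By Lemma~\ref{lem:derivatives}, the DE formula is $\eps$-accurate there for some $n=O(\ell\log(m\kappa))$, and it then uses $O(n\log n)$ nodes.
\end{remark}

\subsection{Proof of Lemma~\ref{lem:resolvent}}\label{sec:prooflemma}

We use two known facts. The first is the path formula for the inverse~\cite{MOVW}:
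\begin{equation}\label{eq:path}
\phi(z)=\sum_\gamma w(\gamma)\frac{\det(A_{\setminus\gamma}+zI)}{\det(A+zI)}.
\end{equation}
Here $\gamma=(v_1,\dots,v_k)$ runs over the sequences of distinct indices with $v_1=i$ and $v_k=j$, and $w(\gamma)=\prod_{\nu<k}(-a_{v_\nu v_{\nu+1}})\ge0$. The matrix $A_{\setminus\gamma}$ is obtained by deleting the rows and columns in $\gamma$. The second fact is that each eigenvalue $\lambda$ of a nonsingular M-matrix of order $m\ge2$ satisfies $|\arg\lambda|\le\pi/2-\pi/m$; see~\cite{Kellogg}.

\begin{proof}[Proof of Lemma~\ref{lem:resolvent}]
The matrix $Z=bI-A$ is nonnegative. Its spectral radius is one of its eigenvalues, and is therefore at most $b-a$.

(a) We have $(A+zI)^{-1}=\int_0^\infty\E^{-tz}\E^{-bt}\E^{tZ}\D t$, and $\E^{tZ}$ is nonnegative.

(b) We have $\phi(z)=\sum_{k\ge1}(Z^k)_{ij}(z+b)^{-k-1}$ for $|z+b|\ge b$. The first assertion follows from $|z+b|\ge(|z|-2b)+b$. The series also shows that $(s+b)^2\phi(s)$ is nonincreasing for $s\ge0$, so
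\[
Q\ge(s+b)^2\phi(s)\int_0^s\frac{\D t}{(t+b)^2}\ge\frac{s^2\phi(s)}b.
\]

(c) Every principal submatrix of $Z$ has spectral radius at most $b-a$, so all principal minors of $A-aI$ are nonnegative. By \eqref{eq:path}, $\phi(z)\det(A+zI)$ is a polynomial in $z+a$ with nonnegative coefficients. In particular, it is nondecreasing on $(-a,\infty)$. For $-a<s\le t$, a product over the eigenvalues gives
\[
\frac{\det(A+tI)}{\det(A+sI)}=\prod_\lambda\left|1+\frac{t-s}{\lambda+s}\right|\le\left(\frac{a+t}{a+s}\right)^m,
\]
and (c) follows.

(d) The same polynomial has nonnegative coefficients in $z$, so its modulus at $z$ is at most its value at $|z|$. The angle between $z$ and any eigenvalue $\lambda$ is at most $\vartheta=\theta+\pi/2-\pi/m<\pi$. Hence $|z+\lambda|\ge\cos(\vartheta/2)(|z|+|\lambda|)$, and we may take $C_{m,\theta}=\cos(\vartheta/2)^{-m}$.

(e) Delete the indices of $\gamma$ one at a time. The quotient in \eqref{eq:path} becomes a product of $k$ factors, each a diagonal entry of the resolvent of a principal submatrix of $A$. By the spectral theorem, each factor is a convex combination of functions $(\mu+z)^{-1}$ with $\mu$ between the extreme eigenvalues of $A$. By the Hermite--Genocchi formula, $\prod_{\nu=1}^k(\mu_\nu+s)^{-1}$ is the average of $(\sum_\nu t_\nu\mu_\nu+s)^{-k}$ over the simplex $t_\nu\ge0$, $\sum_\nu t_\nu=1$.
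\end{proof}

\section{Lower bounds for arbitrary rational functions}\label{sec:lower}

\subsection{Idea of the proof}

An accurate rational function of degree $M$ yields a matrix of rank at most $M$ that is entrywise close to a Gram matrix. If the Gram matrix has order $M+1$ and its condition number is much smaller than $1/\eps$, this is impossible.

Write $\langle\psi,\chi\rangle=\int_0^\infty\psi(s)\chi(s)\D s$. Given $r$, let $D$ be the set of points of $\mathbb C\setminus(-\infty,0]$ at which $r$ is finite. Let $\mathcal V$ be the space of rational functions that vanish at infinity and have all their poles in $-D$. For $f$ analytic in $D$, define a bilinear form on $\mathcal V$ by
\[
B_f(\psi,\chi)=\sum_{z_0\in D}\operatorname*{Res}_{z=z_0}f(z)\psi(-z)\chi(-z).
\]
In terms of divided differences,
\begin{equation}\label{eq:divdiff}
B_f(\psi,\chi)=(-1)^kf[\mu_1,\dots,\mu_k]\qquad\text{if }\ \psi(s)\chi(s)=\prod_{\nu=1}^k(\mu_\nu+s)^{-1}.
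\end{equation}

\begin{lemma}\label{lem:rank}
We have $B_{\log}(\psi,\chi)=\langle\psi,\chi\rangle$. If $r$ has degree $M$, then $B_r$ has rank at most $M$.
\end{lemma}

\begin{proof}
The residues of a rational function that is $O(z^{-2})$ at infinity sum to zero. Hence $B_f(\psi,\chi)=\psi(s)\chi(s)$ for $f(z)=(1+s)^{-1}-(z+s)^{-1}$. Integration over $s$ gives the first assertion.

Let $r$ have a pole of order $M_\infty\ge0$ at infinity. Require $\psi(-z)$ to vanish at the $M-M_\infty$ finite poles of $r$, with multiplicity, and to be $O(z^{-1-M_\infty})$. These are $M$ linear conditions on $\psi$. Under them, $r(z)\psi(-z)\chi(-z)$ is $O(z^{-2})$ and has all its poles in $D$. Thus $B_r(\psi,\chi)=0$ for every $\chi$.
\end{proof}

Our Gram matrices are formed from dilates of one real function $g$, whose Mellin transform we write as $\widehat g(\xi)=\int_0^\infty s^{\I\xi-1/2}g(s)\D s$. Given $\mu_0>0$, $\omega\ge1$, and $h=2\pi/\omega$, put
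\begin{equation}\label{eq:gram}
\mu_k=\mu_0\E^{kh},\qquad g_k(s)=\mu_k^{-1/2}g(s/\mu_k),\qquad
G=\bigl[\langle g_k,g_{k'}\rangle\bigr]_{k,k'=0}^M.
\end{equation}

\begin{lemma}\label{lem:gram}
Let $g\in L^2(0,\infty)$ be real, with $\widehat g$ continuous. Then
\[
h\lambda_{\min}(G)\ge\min_{|\xi|\le\omega/2}|\widehat g(\xi)|^2.
\]
If $|\widehat g(\xi)|^2\le|\widehat g(0)|^2/\cosh(\pi\xi)$ for all real $\xi$, then also $h\|G\|_2\le3|\widehat g(0)|^2$.
\end{lemma}

\begin{proof}
We have $\widehat g_k(\xi)=\mu_k^{\I\xi}\widehat g(\xi)$. For a unit vector $c$, Plancherel's theorem gives
\[
c^*Gc=\frac1{2\pi}\int_{-\infty}^\infty|\widehat g(\xi)|^2\Bigl|\sum_kc_k\E^{\I kh\xi}\Bigr|^2\D\xi.
\]
The last factor has integral $2\pi/h$ over each interval of length $\omega$. Restriction to $[-\omega/2,\omega/2]$ gives the lower bound. Summation over the intervals $[\nu\omega,(\nu+1)\omega]$ gives the upper bound, because $2\sum_{\nu\ge0}1/\cosh(\pi\nu)<3$.
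\end{proof}

We shall repeatedly use the following observation. If $X$ is singular and $|X-G|\le\delta G'$ entrywise for a nonnegative matrix $G'$, then
\begin{equation}\label{eq:singular}
\lambda_{\min}(G)\le\|X-G\|_2\le\delta\|G'\|_2.
\end{equation}

\subsection{Symmetric matrices}

Dilates of $(1+s)^{-p}$ with $\mu_k\in[1,\kappa]$ account for the term $\log\kappa$ in $W$. To obtain the second term, we approximate dilates with $\mu_k<1$ by nonnegative combinations of powers of $(1+s)^{-1}$. We state the result for an abstract form, since it is used again in Section~\ref{sec:examples}.

\begin{proposition}\label{prop:form}
Let $\kappa\ge1$, let $q$ be a positive integer, and put
\[
\mathcal F=\{(\mu+s)^{-k}:1\le\mu\le\kappa,\ 1\le k\le q\}.
\]
Let $B$ be a bilinear form of rank at most $M$ on the span of $\mathcal F$ such that
\begin{equation}\label{eq:formhyp}
|B(\psi,\chi)-\langle\psi,\chi\rangle|\le3\eps\langle\psi,\chi\rangle\qquad(\psi,\chi\in\mathcal F).
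\end{equation}
If the integer $p\in[1,q]$ and the number $\omega\ge1$ satisfy $J_{2p-2}(\omega)\le\ell-3$, then
\begin{equation}\label{eq:formbound}
M\ge\frac\omega{2\pi}\log\left(\kappa\max\left\{1,\frac q{2(p+\ell)}\right\}\right).
\end{equation}
Consequently, as $\ell\to\infty$,
\begin{align}
M&\ge(\Phi(\beta)-o(1))\,\frac\ell{\pi^2}\log\kappa&&\text{if }2q/\ell\to\beta<\infty,\label{eq:finite}\\
M&\ge(1-o(1))\,\frac\ell{\pi^2}\log\frac{\kappa q}\ell&&\text{if }q/\ell\to\infty.\label{eq:infinite}
\end{align}
\end{proposition}

\begin{proof}
Suppose that \eqref{eq:formbound} fails. Use \eqref{eq:gram} with $g(s)=(1+s)^{-p}$ and $\mu_0=\min\{1,2(p+\ell)/q\}$. Then $\mu_M\le\kappa$. We first construct nonnegative combinations $\psi_k$ of members of $\mathcal F$ such that
\begin{equation}\label{eq:sandwich}
(1-\eps)g_k(s)\le\psi_k(s)\le g_k(s)\qquad(s\ge0).
\end{equation}
If $\mu_k\ge1$, take $\psi_k=g_k$. If $\mu=\mu_k<1$, expand
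\[
g(s/\mu)=\sum_{\nu\ge p}\binom{\nu-1}{p-1}\mu^p(1-\mu)^{\nu-p}\,(1+s)^{-\nu}.
\]
The coefficients form the distribution of the time of the $p$th success in independent trials with success probability $\mu$. If $Y$ counts the successes in $q$ trials, the coefficients with $\nu>q$ therefore sum to
\[
\delta=\Pr(Y<p)\le2^p\,\mathbb E[2^{-Y}]=2^p(1-\mu/2)^q\le\E^{p-q\mu/2}\le\eps.
\]
The terms with $\nu>q$ total at most $\delta(1+s)^{-q}$, and the others total at least $(1-\delta)(1+s)^{-q}$. Keeping the terms with $\nu\le q$ and multiplying by $\mu^{-1/2}$ thus gives \eqref{eq:sandwich}.

The matrix $X=[B(\psi_k,\psi_{k'})]$ has order $M+1$ and is singular. Inequality \eqref{eq:formhyp} extends to nonnegative combinations, so \eqref{eq:sandwich} gives $|X-G|\le5\eps G$. Moreover,
\[
\widehat g(\xi)=\frac{\Gamma(\frac12+\I\xi)\,\Gamma(p-\frac12-\I\xi)}{\Gamma(p)}.
\]
Lemma~\ref{lem:gamma} and $|\Gamma(\frac12+\I\xi)|^2=\pi/\cosh(\pi\xi)$ imply
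\[
\E^{-J_{2p-2}(2|\xi|)}\le\frac{|\widehat g(\xi)|^2}{|\widehat g(0)|^2}\le\frac1{\cosh(\pi\xi)}.
\]
By Lemma~\ref{lem:gram} and \eqref{eq:singular}, we obtain $\E^3\eps\le\E^{-J_{2p-2}(\omega)}\le15\eps$. This contradiction proves \eqref{eq:formbound}.

Now fix $\beta<\infty$ and $0<c<\Phi(\beta)$, and take $\omega=2c\ell/\pi$. If $2p/\ell\to\beta$, homogeneity gives
\[
J_{2p-2}(\omega)/\ell\to J_\beta(2c/\pi)<1.
\]
Hence \eqref{eq:formbound} eventually applies, with $\omega/(2\pi)=c\ell/\pi^2$. For \eqref{eq:finite}, take $p=q$ and let $c\to\Phi(\beta)$. For \eqref{eq:infinite}, take $p=\lceil\beta\ell/2\rceil$ with a fixed $\beta>0$. The logarithm in \eqref{eq:formbound} is then $\log(\kappa q/\ell)+O(1)$, which tends to infinity. Let $c\to\Phi(\beta)$, and then $\beta\to\infty$.
\end{proof}

\subsection{Extension to nonsymmetric matrices}

Nonsymmetric M-matrices have complex eigenvalues. This raises the constant even for fixed $m$.

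\begin{proposition}\label{prop:sector}
Fix $m\ge3$ and $0<\alpha<\pi/2-\pi/m$. Let $r$ have degree $M$ and be $\eps$-accurate off the diagonal on $\MM$. Then, as $\ell,\kappa\to\infty$,
\[
M\ge(1-o(1))\frac{\ell\log\kappa}{2\pi(\pi-\alpha)}.
\]
\end{proposition}

\begin{proof}
Choose $\alpha'$ between $\alpha$ and $\pi/2-\pi/m$. The constants $C_1,C_2,\dots$ below depend only on $m$, $\alpha$, and $\alpha'$. Let $\Pi$ be the cyclic permutation matrix of order $m$, and let $\zeta=\E^{2\pi\I/m}$. The matrix $A=\tau I+t(I-\Pi)$ belongs to $\MM$ if $\tau\ge1$, $t\ge0$, and $\tau+t\le\kappa$. Its eigenvalues include $\tau$ and $\lambda=\tau+t(1-\zeta^{\pm1})$. Since $E(A)$ and $\log(A)$ are circulant,
\begin{equation}\label{eq:circulant}
|E(\lambda)-E(\tau)|\le2\sum_{j\ne1}|E(A)_{1j}|
\le2\eps\bigl(\log(A)_{11}-\log\tau\bigr)\le2\eps\log(1+2t/\tau).
\end{equation}
Here we used that the row sums of $\log(A)$ equal $\log\tau$, and that $\log(A)_{11}$ is the mean of the logarithms of the moduli of the eigenvalues.

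The arguments of $1-\zeta^{\pm1}$ are $\mp(\pi/2-\pi/m)$. Hence each $\lambda$ with $|\arg\lambda|\le\alpha'$ has the above form, with $|\lambda|/C_1\le\tau\le|\lambda|$ and $0\le t\le C_1|\lambda|$. Suppose that $|\arg\lambda|\le\alpha$ and $C_2\le|\lambda|\le\kappa/C_2$, with $C_2$ large enough. Every point of the disc with center $\lambda$ and radius $|\lambda|\sin(\alpha'-\alpha)$ is then an eigenvalue of such a matrix in $\MM$, so $E$ is analytic there. By \eqref{eq:circulant} and the case $k=1$ of \eqref{eq:derivatives}, $E$ varies by at most $C_3\eps$ on the disc. Cauchy's estimate gives
\begin{equation}\label{eq:sectorderiv}
|E'(\lambda)|\le C_4\eps/|\lambda|\qquad(|\arg\lambda|\le\alpha,\ C_2\le|\lambda|\le\kappa/C_2).
\end{equation}

Use \eqref{eq:gram} with $\mu_0=C_2/\cos\alpha$ and
\[
g(s)=\sum_\pm\frac{\E^{\pm\I\alpha/2}}{\E^{\pm\I\alpha}+s},
\qquad
\widehat g(\xi)=\frac{2\pi\cosh(\alpha\xi)}{\cosh(\pi\xi)}\ge\pi\E^{-(\pi-\alpha)|\xi|}.
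\]
Let $G'$ be the corresponding Gram matrix of $(1+s)^{-1}$, whose Mellin transform is $\pi/\cosh(\pi\xi)$. Then $G'_{kk'}=\sqrt{\mu_k\mu_{k'}}\,\log[\mu_k,\mu_{k'}]$ and $h\|G'\|_2\le3\pi^2$.

Suppose that $\mu_M\le\kappa/C_2$. The segments joining the points $\mu_k\E^{\pm\I\alpha}$ lie in the region of \eqref{eq:sectorderiv}. For each of the four choices of signs, the inequality $|\lambda|\ge\Re\lambda$ gives
\[
\bigl|E[\mu_k\E^{\pm\I\alpha},\mu_{k'}\E^{\pm\I\alpha}]\bigr|
\le\frac{C_4\eps}{\cos\alpha}\int_0^1\frac{\D t}{t\mu_k+(1-t)\mu_{k'}}
=\frac{C_4\eps}{\cos\alpha}\log[\mu_k,\mu_{k'}].
\]
By \eqref{eq:divdiff} and Lemma~\ref{lem:rank}, the singular matrix $X=[B_r(g_k,g_{k'})]$ satisfies $|X-G|\le C_5\eps G'$. Lemma~\ref{lem:gram} and \eqref{eq:singular} yield $\E^{-(\pi-\alpha)\omega}\le3C_5\eps$.

This is false for $\omega=(\ell-\log(4C_5))/(\pi-\alpha)$, which exceeds $1$ for large $\ell$. For this $\omega$ we must therefore have $\mu_M>\kappa/C_2$. Equivalently, $M>\frac\omega{2\pi}\log(\kappa\cos\alpha/C_2^2)$.
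\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proofmain}

\begin{proof}
Let $r$ be $\eps$-accurate off the diagonal on $\SM$. Each derivative of $\log$ has constant sign on $[1,\kappa]$. Hence \eqref{eq:derivatives} and the Hermite--Genocchi formula give
\[
|E[\mu_1,\dots,\mu_k]|\le\eps\,|\log[\mu_1,\dots,\mu_k]|\qquad(2\le k\le m,\ \mu_\nu\in[1,\kappa]).
\]
By \eqref{eq:divdiff} and Lemma~\ref{lem:rank}, Proposition~\ref{prop:form} applies to $B_r$ with $q=\lfloor m/2\rfloor$.

\emph{The bounds \eqref{eq:order}.} Take $p=1$ and $\omega=\ell/(2\pi)$ in \eqref{eq:formbound}; then $J_0(\omega)=\ell/2\le\ell-3$. Since $q\ge m/3$, the maximum in \eqref{eq:formbound} is at least
\[
\max\{1,m/(7\ell)\}\ge(1+m/\ell)/8.
\]
The logarithm there is thus at least $\max\{\log2,W-\log8\}\ge W/4$. This gives $M\ge\ell W/(16\pi^2)\ge\ell W/160$.

For the upper bound, take $\omega=\ell$. By \eqref{eq:H1}, $H_1(\ell)\ge\ell+\log5$, so \eqref{eq:d1} gives $\delta\le\eps/2$. Proposition~\ref{prop:upper} yields $M\le\ell(0.16W+5.2)\le8\ell W$, because $W\ge\log2$.

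\emph{Upper bounds in \eqref{eq:sharp}.} Fix $\eta>0$. For $\SM$, take $\omega=2(1+\eta)\Phi(m/\ell)\ell/\pi$. Convexity and homogeneity give $J_m(\omega)\ge(1+\eta)\ell$. By \eqref{eq:d2} and \eqref{eq:H1}, the hypothesis of Proposition~\ref{prop:upper} holds for large $\ell$. Since $W\to\infty$, that proposition gives $M\le(1+o(1))\omega W/(2\pi)$. Let $\eta\to0$.

For $\MM$, we may pass to a subsequence and assume that $m$ is constant or tends to infinity. In the first case, use \eqref{eq:d3} with $\omega=(1+\eta)\ell/\theta$, and then let $\eta\to0$ and $\theta\to\pi/2+\pi/m$. In the second case, use \eqref{eq:d1} with $\omega=2(1+\eta)\ell/\pi$, and let $\eta\to0$.

\emph{Lower bounds in \eqref{eq:sharp}.} We may assume in addition that $m/\ell\to\beta\in[0,\infty]$. If $\beta=\infty$, then $W=\log(\kappa q/\ell)+O(1)$, and \eqref{eq:infinite} settles both classes.

Let $\beta<\infty$, so that $W=\log\kappa+O(1)$. Then \eqref{eq:finite} settles $\SM$. It also settles $\MM$ for $m=2$, because $\Phi(0)=1/2$. For constant $m\ge3$, use Proposition~\ref{prop:sector} and let $\alpha\to\pi/2-\pi/m$. Finally, let $m\to\infty$. For each fixed $m_0$, the map $A\mapsto A\oplus I$ eventually embeds $\mathcal M_{m_0,\kappa}$ in $\MM$. The lower bound therefore holds with the constant $m_0/(m_0+2)$, and we let $m_0\to\infty$.
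\end{proof}

\section{Examples}\label{sec:examples}

Theorem~\ref{thm:main} asks one rational function to serve a whole class of matrices. We now show that the dependence on $m$ remains when $r$ is chosen with full knowledge of $A$. The following standard fact takes the place of Lemma~\ref{lem:rank}.

\begin{lemma}\label{lem:block}
Let $A$ be tridiagonal, and let $r$ have degree $M$ and be finite on the spectrum of $A$. For each $c$, the block of $r(A)$ with rows $i\le c$ and columns $j>c$ has rank at most $M$.
\end{lemma}

\begin{proof}
Only one path occurs in \eqref{eq:path}. Hence this block of $(A+zI)^{-1}$ equals $u(z)v(z)^{\mathsf T}/\det(A+zI)$ with polynomial vectors $u$ and $v$. By differentiation, the columns of the blocks of $(A+zI)^{-1},\dots,(A+zI)^{-k}$ lie in the span of $u(z),\dots,u^{(k-1)}(z)$. The block of a polynomial of degree $k$ in $A$ has at most $k$ nonzero rows. Now expand $r$ in partial fractions.
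\end{proof}

\subsection{A well-conditioned Toeplitz matrix}

The matrix $T_m=\tridiag(-1,3,-1)$ of order $m$ belongs to $\mathcal S_{m,5}$. For large $m$ it is asymptotically as hard as the whole class.

\begin{theorem}\label{thm:toeplitz}
If $\ell\to\infty$ and $m/\ell\to\infty$, then
\[
M(\{T_m\},\eps)\sim\frac\ell{\pi^2}\log\frac m\ell.
\]
\end{theorem}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:main}. For the lower bound, put $\zeta=(3-\sqrt5)/2$ and substitute $3+s=y+1/y$, where $0<y\le\zeta$. Then $\det(T_k+sI)=(y^{-k-1}-y^{k+1})/(y^{-1}-y)$. For $i<j$, equations \eqref{eq:integral} and \eqref{eq:path} give
\[
-\log(T_m)_{ij}=\int_0^\zeta y^{j-i-1}\,\frac{(1-y^{2i})(1-y^{2(m+1-j)})}{1-y^{2m+2}}\D y.
\]
Let $q=\lfloor m/4\rfloor$, and take $i=2q+1-k$ and $j=2q+k'$ with $1\le k,k'\le q$. Once $q\ge\ell$, the fraction in the integrand lies in $[1-2\eps,1]$.

For an $\eps$-accurate $r$ of degree $M$, define
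\[
B\bigl((1+s)^{-k},(1+s)^{-k'}\bigr)=-\zeta^{1-k-k'}r(T_m)_{ij}.
\]
This form has rank at most $M$ by Lemma~\ref{lem:block}. Since $j-i=k+k'-1$ and
\[
\bigl\langle(1+s)^{-k},(1+s)^{-k'}\bigr\rangle=\frac1{k+k'-1},
\]
it satisfies \eqref{eq:formhyp} with $\kappa=1$. Now apply \eqref{eq:infinite}.
\end{proof}

\subsection{Arbitrary irreducible tridiagonal matrices}

For still larger $m$, the Toeplitz structure is not needed.

\begin{theorem}\label{thm:tridiagonal}
Let $0<\eps\le10^{-4}$. Every irreducible tridiagonal matrix $A\in\SM$ satisfies
\[
M(\{A\},\eps)\ge\frac{\ell-2}{\pi^2}\log\frac{\eps m}{48\kappa^2}.
\]
Hence $M(\{A\},\eps)\sim\pi^{-2}\ell\log m$, uniformly over such matrices, if $\ell\to\infty$ and $\ell+\log\kappa=o(\log m)$.
\end{theorem}

\begin{proof}
Let $c=\lceil m/2\rceil$ and $i<c<j$. Factor the single term of \eqref{eq:path} as in the proof of Lemma~\ref{lem:resolvent}(e), deleting $c$ first and then working outward. This gives
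\[
\bigl((A+sI)^{-1}\bigr)_{ij}=(A^{-1})_{ij}\prod_{\nu=i}^ju_\nu(s).
\]
Here $(A^{-1})_{ij}>0$ is a function of $i$ times a function of $j$. Each $u_\nu$ is independent of $i$ and $j$, and is a convex combination of functions $(1+s/\mu)^{-1}$ with $\mu\in[1,\kappa]$. Put $t_\nu=-u_\nu'(0)\in[1/\kappa,1]$. Jensen's inequality and the bound $1-u_\nu(s)\ge t_\nu s/(1+s)$ give
\[
\E^{-t_\nu s}\le u_\nu(s)\le\min\bigl\{\E^{-t_\nu s/(1+s)},\,(1+s/\kappa)^{-1}\bigr\}.
\]

Let $x=\sum_{\nu=i}^jt_\nu$. On $[0,1]$, substitute $y=s/(1+s)$ and use $(1-y)^{-2}\le1+6y$ for $y\le1/2$. On $[1,\infty)$, use the second upper bound for two factors and the first for the others. Since $x^2\E^{1-x/2}<6$, we obtain
\begin{equation}\label{eq:cauchy}
\frac1x\le-\frac{\log(A)_{ij}}{(A^{-1})_{ij}}
\le\frac1x+\frac6{x^2}+\kappa\E^{1-x/2}\le\frac1x+\frac{12\kappa}{x^2}.
\end{equation}

Suppose that an $\eps$-accurate $r$ has degree $M$ below the asserted bound. Put $\omega=2(\ell-2)/\pi$, $h=2\pi/\omega$, and $x_k=12\kappa\eps^{-1}\E^{kh}$ for $0\le k\le M$. Then $x_M\le m/(4\kappa)$. In particular $m\ge4$, so there are at least $m/4$ indices on each side of $c$. We can therefore choose $i_k<c<j_k$ such that both $\sum_{i_k\le\nu<c}t_\nu$ and $\sum_{c<\nu\le j_k}t_\nu$ lie in $[x_k,x_k+1]$.

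For the pair $(i_k,j_{k'})$, we have $0\le x-(x_k+x_{k'})\le3$ and $x_k+x_{k'}\ge24\kappa/\eps$. The quotient in \eqref{eq:cauchy} thus equals $1/(x_k+x_{k'})$ up to a relative error of at most $\eps/2$. Consequently, the matrices
\[
X_{kk'}=-\sqrt{x_kx_{k'}}\,\frac{r(A)_{i_kj_{k'}}}{(A^{-1})_{i_kj_{k'}}},
\qquad
G_{kk'}=\frac{\sqrt{x_kx_{k'}}}{x_k+x_{k'}}
\]
satisfy $|X-G|\le2\eps G$. By Lemma~\ref{lem:block}, $X$ is singular. The matrix $G$ is the Gram matrix \eqref{eq:gram} of $g(s)=\E^{-s}$, for which $|\widehat g(\xi)|^2=\pi/\cosh(\pi\xi)$. Lemma~\ref{lem:gram} and \eqref{eq:singular} give $\E^2\eps=\E^{-\pi\omega/2}\le6\eps$, a contradiction. The matching upper bound follows from Theorem~\ref{thm:main}.
\end{proof}

\section{Concluding remarks}\label{sec:conclusion}

The normwise error bound of Okayama and Setogawa has an entrywise counterpart for M-matrices (Theorem~\ref{thm:DE}). Its independence of the dimension does not carry over, either to the DE formula or to any other rational approximation. The optimal number of nodes has order $\ell W$, and Theorem~\ref{thm:main} gives the exact constant when $\ell$ and $W$ both tend to infinity. The Toeplitz matrix $T_m$ shows that a bounded condition number does not remove the factor $\log(m/\ell)$.

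Three limitations should be noted. First, when $W$ stays bounded, we determine the node count only up to a constant factor. Second, the lower bounds concern the degree of one rational function used for all entries. They do not give the operation count of methods that multiply or invert intermediate matrices, such as inverse scaling and squaring. Third, the analysis assumes exact arithmetic, and we report no numerical experiments. The off-diagonal entries produced by our rules are sums of terms of one sign, so entrywise relative errors in the resolvents are not amplified. Combining the rules with accurate M-matrix solvers~\cite{AXY,INP} is therefore a natural next step.

\appendix
\section{An auxiliary bound for the gamma function}

\begin{lemma}\label{lem:gamma}
Let $H$ be defined by \eqref{eq:HJ}. For $x\ge1/2$ and $\xi\ge0$,
\[
\E^{-H_{x-1/2}(\xi)}\le\frac{|\Gamma(x\pm\I\xi)|}{\Gamma(x)}\le\E^{-H_x(\xi)}.
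\]
\end{lemma}

\begin{proof}
Put $v(t)=\frac12\log(1+\xi^2/t^2)$. The product formula for the gamma function gives
\[
\log\frac{\Gamma(x)}{|\Gamma(x\pm\I\xi)|}=\sum_{k\ge0}v(x+k).
\]
Differentiation with respect to $\xi$ shows that $\int_\beta^\infty v(t)\D t=H_\beta(\xi)$. The function $v$ is decreasing and convex on $(0,\infty)$, so
\[
\int_{x+k}^{x+k+1}v(t)\D t\le v(x+k)\le\int_{x+k-1/2}^{x+k+1/2}v(t)\D t.
\]
Summation over $k$ completes the proof.
\end{proof}

\end{document}
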